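# Second-Moment Occupation Measure Heuristics Are Exact on Discounted Normal-Form Tasks and Uncomputable in General

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection occupation measure heuristic $h^{\text{pom}}$ solves the single-variable projections of a probabilistic planning task while requiring them to agree on the mean number of executions of each action. We ask what happens if they must also agree on the variances and covariances of their outcome counts. We consider tasks in normal form, where an action has a precondition on every variable it changes. On every discounted task of this form, the resulting admissible heuristic equals the optimal value, because quadratic cost partitioning over single-variable projections is perfect. Without discounting, no algorithm approximates the heuristic within any constant factor. This holds even for tasks with two variables, no dead ends and one fair coin as their only probabilistic action, whose optimal value is computable in polynomial time. Both results arise because second moments enforce integrality. We also define the probabilistic counterpart of integer operator counting. On solvable two-variable tasks, it is uncomputable for every valid set of constraints that implies the net change constraints.

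## Introduction

Many admissible heuristics for planning forget the order of actions and keep only their numbers. In deterministic planning, this gives the operator-counting framework (Pommerening et al. 2014). Its linear programs (LPs) are cheap, and its integer programs offer more accuracy at the price of solving a problem in NP (Imai and Fukunaga 2015, Davies et al. 2015).

Trevizan, Thiébaux, and Haslum (2017) brought counting to stochastic shortest path problems (SSPs). Their heuristic $h^{\text{pom}}$ chooses a policy in each single-variable projection and *ties* these policies by equating their expected action counts. Their heuristic $h^{\text{roc}}$ imposes the net change constraints on expected outcome counts. Later work explained occupation measure heuristics as cost partitionings (Klößner et al. 2022) and sought accuracy in larger abstractions (Klößner and Hoffmann 2021, Klößner et al. 2024).

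The tying constraints suggest another route to accuracy, which seems not to have been examined. Under uncertainty an operator count is a random variable, and $h^{\text{pom}}$ ties only its mean. A real policy gives the counts the same distribution in every projection, so their variances and covariances can be tied as well, without losing admissibility or merging any variables. We call the resulting heuristic $h^{\text{cov}}$. How accurate is it, and how hard is it to compute?

One might expect the second level of a hierarchy that gradually trades time for accuracy. We show that for tasks in normal form, where actions have preconditions on the variables they change, the behaviour is very different. If the task is discounted, then $h^{\text{cov}}$ is already the optimal value $V^*$. If it is not, then $h^{\text{cov}}$ is in general uncomputable, and so is every stronger form of tying, up to equality of distributions. The relaxation is then harder than the problem it relaxes.

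The cause is that an integer random variable $f$ with $\mathbb E[f(f-1)]=0$ takes only the values 0 and 1. This observation is familiar from hypermetric inequalities (Deza and Laurent 1997). Here it makes each projection obey the net change constraints of the others on almost every run. This leads us to the integer problem of which $h^{\text{roc}}$ is the LP relaxation, and we prove that it too is uncomputable.

The closest hardness results come from outside planning. Mean-variance optimisation in finite-horizon Markov decision processes (MDPs) is NP-hard (Mannor and Tsitsiklis 2011). Almost-sure and percentile objectives are undecidable for MDPs with several counters (Abdulla et al. 2016, Randour, Raskin, and Sankur 2017). Those models have control states that dictate which actions are available, and operator counting discards this information. Niskanen, Potapov, and Reichert (2016) prove undecidability without control states for *robot games*, in which two opponents take turns adding vectors. From this literature we borrow the idea of checking a simulated counter machine. From robot games we also borrow the use of residues to expose untimely attempts to empty a counter. Our setting has neither turns nor an opponent, and we obtain zero tests from the imprecision of random moves.

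Our contributions, all for tasks in normal form, are: (1) a perfect quadratic cost partitioning over single-variable projections of discounted tasks, which gives $h^{\text{cov}}=V^*$ on these tasks, (2) the inapproximability of $h^{\text{cov}}$ with two variables and one coin, and (3) the inapproximability of integer operator counting under any valid constraints that imply net change.

## Background: SSPs and Operator Counts

**Probabilistic SAS$^+$.** A task $\langle\mathcal V,\mathsf A,s_0,s_\star,C\rangle$ has variables $v\in\mathcal V$ with finite domains $\mathsf D_v$, an initial state $s_0$, and a partial state $s_\star$ as goal. An action $a$ has a precondition $pre(a)$, a cost $C(a)>0$, and effects $e$ that occur with rational probabilities $\Pr_a(e)>0$. Preconditions and effects are partial states, and $\bot$ marks an undefined value.

$V^*(s)$ is the least expected cost of reaching the goal from $s$ with probability 1. When finite, it is attained by a stationary policy (Bertsekas and Tsitsiklis 1991). An LP computes it in time polynomial in the size of the explicit SSP. A task is *solvable* if $V^*(s_0)<\infty$, and has *no dead ends* if $V^*$ is finite in all states.

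**Normal form.** A task is in *normal form* if $e[v]\ne\bot$ implies $pre(a)[v]\ne\bot$ for every effect $e$ of every action $a$. This is a weak version of transition normal form (Pommerening and Helmert 2015). It can be reached without changing $V^*$ by splitting each action according to the values of the variables that violate the condition. The size remains polynomial if each action has a bounded number of such variables. All tasks below are in normal form unless we say otherwise.

**Counts and balances.** An *outcome* is a pair $(a,e)$ of an action and one of its effects. The *count vector* $Y$ of a sequence of outcomes records how often each occurs. We write $N_a=\sum_eY_{a,e}$ and $C(Y)=\sum_aC(a)N_a$, and use $u_x$ for the unit vector with index $x$.

The outcome $(a,e)$ *produces* the atom $v=d$ if $e[v]=d\ne pre(a)[v]$. It *consumes* the atom if $pre(a)[v]=d$ and $e[v]\notin\{d,\bot\}$. For a fixed start state $s$, the *balance* of the atom is

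$$f_{v=d}(Y)=\mathbf 1[s[v]=d]+\sum_{o\text{ produces }v=d}Y_o-\sum_{o\text{ consumes }v=d}Y_o .$$

Balances are affine in $Y$ with integer coefficients, and those of each variable sum to 1. Induction on the length of a sequence gives:

> **(B)** If a sequence of outcomes from $s$ respects all preconditions on $v$, then $f_{v=d}(Y)$ is 1 for the final value $d$ of $v$ and 0 for the other values.

Let $\mathsf N^s$ be the set of nonnegative integer vectors for which all balances lie in $[0,1]$ and all goal atoms have balance 1. In normal form, these conditions are the *net change constraints*. Let $\mathsf P^s$ be the set of count vectors of the plans from $s$ in the all-outcomes determinisation. By (B), $\mathsf P^s\subseteq\mathsf N^s$.

**First-moment heuristics.** The heuristic $h^{\text{roc}}$ minimises $C(Y)$ over real vectors $Y\ge0$ that satisfy the net change constraints and the regrouping constraints $Y_{a,e}=\Pr_a(e)N_a$.

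The LP for $h^{\text{pom}}$ has a variable $x^v_{d,a}$ for the expected number of executions of $a$ while $v$ has value $d$. For each $v$, these variables form a unit probabilistic flow from $s[v]$ to the values allowed by the goal. The tying constraints make $\sum_dx^v_{d,a}$ independent of $v$, and the objective is the expected cost.

## Second-Moment Occupation Measure Heuristics

A flow does not determine second moments, so we work with the policies behind the flows. These must be allowed memory, since a stationary policy of the task is in general not stationary in a projection.

**Definition 1** (Counting policies). *A counting policy repeatedly chooses an action or stops. It may randomise and may depend on all earlier outcomes. The effect of a chosen action $a$ is drawn from $\Pr_a$, regardless of preconditions. The policy must stop almost surely, and $Y$ denotes its final count vector.*

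*It is a $v$-policy from $s$ if its run length has finite moments of all orders and, almost surely, its run from $s$ respects all preconditions on $v$ and ends with $v$ at its goal value, if there is one.*

**Definition 2** (Second-moment tying). *A tuple $(\pi_v)_{v\in\mathcal V}$, in which $\pi_v$ is a $v$-policy from $s$, is tied if $\mathbb E_{\pi_v}[Y]$ and $\mathbb E_{\pi_v}[YY^\top]$ do not depend on $v$. It is tied in law if the distribution of $Y$ does not depend on $v$.*

**Definition 3** (Covariance and law heuristics). *$h^{\text{cov}}(s)$ is the infimum of the common value $\mathbb E_{\pi_v}[C(Y)]$ over tied tuples. $h^{\text{law}}(s)$ is the infimum over tuples tied in law.*

Tying all moments up to any order $k\ge2$ gives a heuristic between these two.

**Theorem 1** (Admissibility). *For all states $s$, $\;h^{\text{pom}}(s)\le h^{\text{cov}}(s)\le h^{\text{law}}(s)\le V^*(s)$.*

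*Proof.* The occupation measures of a $v$-policy satisfy the flow constraints for $v$, and equal first moments give the tying constraints. This proves the first inequality. The second is immediate. For the third, suppose $V^*(s)$ is finite. The run length of an optimal stationary policy has a geometric tail, so this policy can serve as $\pi_v$ for every $v$. □

First moments impose the net change constraints on average. Second moments impose them on individual runs.

**Lemma 2** (Integrality). *In a tied tuple from $s$, every $\pi_v$ ends with $Y\in\mathsf N^s$ almost surely.*

*Proof.* Let $f=f_{w=d}$ be any balance. By (B), $f(f-1)=0$ almost surely under $\pi_w$. This polynomial has degree at most two in $Y$, so $\mathbb E_{\pi_v}[f(f-1)]=0$. Since $f$ is an integer, $f(f-1)\ge0$, and hence $f\in\{0,1\}$ almost surely under $\pi_v$. If $w=d$ is a goal atom, then also $\mathbb E_{\pi_v}[f]=\mathbb E_{\pi_w}[f]=1$, so $f=1$ almost surely. □

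## Exactness for Discounted Tasks

A discounted MDP with factor $\gamma$ is usually turned into an SSP by letting every action end the run with probability $1-\gamma$. We allow this probability to depend on the action.

**Definition 4** (Discounted task). *A task is discounted if it has a binary variable $z$ such that:*

- *the goal is $z=1$, and every action requires $z=0$;*
- *every action has an effect $\dagger$ that sets $z=1$ and nothing else, and no other effect mentions $z$;*
- *every state with $z=0$ has an applicable action.*

*We write $\varepsilon=\min_a\Pr_a(\dagger)$ and $C_{\max}=\max_aC(a)$.*

First moments can be arbitrarily weak on these tasks. Let $v$ and $w$ be binary and initially 0. The action *move* changes both from 0 to 1 with probability 1/2, and otherwise ends the run. Three further actions end the run with certainty: *left* requires $v=0,w=1$; *right* requires $v=1,w=0$; and *pay* has no condition on $v$ or $w$. The action *pay* costs $M\ge2$, and the others cost 1. Since $v=w$ in all reachable states, $V^*(s_0)=1+M/2$.

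The projection onto $v$ can choose *left* with probability 1/3, and otherwise choose *move*, followed by *right* if the run continues. The projection onto $w$ does the same with *left* and *right* exchanged, and the projection onto $z$ copies either. All means agree, so $h^{\text{pom}}(s_0)\le4/3$. However, $\mathbb E[N_{move}N_{left}]$ is 0 for the first policy and 1/3 for the second.

Second moments detect every such inconsistency. We prove this in a stronger form, by distributing the cost $C(Y)$ among the projections. In ordinary cost partitioning each share is linear in the counts. Our shares are quadratic.

**Theorem 3** (Quadratic cost partitioning is perfect). *Let $s$ be a non-goal state of a discounted task in normal form. One can construct in polynomial time polynomials $Q_v(Y)$ of degree at most two such that $\sum_vQ_v(Y)=C(Y)$ and*

$$\sum_{v\in\mathcal V}\ \inf_{v\text{-policies }\pi}\mathbb E_\pi[Q_v(Y)]=V^*(s).$$

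*Consequently, $h^{\text{cov}}(s)=h^{\text{law}}(s)=V^*(s)$.*

The proof is in the appendix. Its idea is that any step of a discounted run may be the last. A condition on the final counts therefore becomes a condition on every prefix, which restores the order that counting had forgotten.

**Corollary 4.** *Given a discounted task in normal form and a rational $\theta$, deciding whether $h^{\text{cov}}(s_0)\le\theta$ is EXPTIME-complete.*

*Proof.* By Theorem 3, this is a question about $V^*$. It is in EXPTIME by solving the explicit SSP. Probabilistic planning is known to be EXPTIME-hard (Littman 1997), and we check that hardness holds for our class.

Take an alternating polynomial-space machine whose computations all halt (Chandra, Kozen, and Stockmeyer 1981). Use one variable for the control state and head position, and one per tape cell. A step changes only variables that it reads, so the task is in normal form. Existential choices are separate actions, universal choices are effects of one action, and halting configurations have an idle action. Each action has $\Pr_a(\dagger)=1/2$, and its other effects share the remaining probability. Idling in a rejecting configuration costs 2, and all other actions cost 1.

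Every policy executes two actions in expectation. Thus $V^*(s_0)\le2$ exactly when some policy avoids all rejecting configurations, that is, when the machine accepts. □

## More Background: Counter Machines

**Two-counter machines.** A machine $\mathcal M$ has a finite set $L$ of locations, a finite set $T$ of transitions between them, and counters $n_1,n_2\in\mathbb N$. It starts at $\ell_0$ with both counters zero. A transition has one of four types:

- *skip* leaves the counters unchanged;
- $inc_i$ increments $n_i$;
- $dec_i$ requires $n_i>0$ and decrements it;
- $zero_i$ requires $n_i=0$.

At most one transition is enabled in each configuration, and the machine halts if none is. Halting is undecidable (Minsky 1967).

We route each transition through a fresh location, which is then left by a *skip*. As a result, no transition is a self-loop, and the target of a $zero_i$ transition differs from $\ell_0$ and has no other incoming transition.

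**Sets of integer vectors.** We use two classical facts.

> **(F1)** A subset of $\mathbb N^k$ defined by a Boolean combination of integer linear inequalities is effectively semilinear (Ginsburg and Spanier 1966). One can therefore construct a nondeterministic finite automaton whose accepted words have exactly these vectors as letter counts.

> **(F2)** Given an integer matrix $B$ and a finite set $R$ of integer vectors, one can compute finite sets $\mathcal B$ and $\mathcal G$ of nonnegative integer vectors with the following properties (see Pottier 1991). The nonnegative integer solutions of $BZ=0$ are the sums of elements of $\mathcal G$, with repetition allowed. Those of $BZ\in R$ are these sums plus one element of $\mathcal B$.

## Uncomputability for SSPs

Without discounting, the projections can execute the same actions in very different orders. The difference between their counts during a run can then serve as unbounded storage.

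**Theorem 5** (One coin suffices). *From a two-counter machine $\mathcal M$ and an integer $M>7$, one can construct a task in normal form with two variables, no dead ends, and one probabilistic action, which has two equally likely effects, such that:*

1. *if $\mathcal M$ runs forever, then $h^{\text{cov}}(s_0)\le h^{\text{law}}(s_0)\le7$;*
2. *if $\mathcal M$ halts, then $h^{\text{cov}}(s_0)=h^{\text{law}}(s_0)=M$.*

*Hence, on such tasks, no heuristic between $h^{\text{cov}}$ and $h^{\text{law}}$ can be approximated by an algorithm within any constant factor.*

These tasks have quadratically many states, so $V^*$ is computable in polynomial time.

The construction is in the appendix. One projection flips the coin and must write a transition of $\mathcal M$ after each head. After the first tail, it must read a word whose letter counts describe a valid configuration. The other projection ensures that the letters written and read have the same counts. Since the next flip may always be a tail, the first projection has to keep its writing valid at all times.

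## Relationship with Integer Operator Counting

In deterministic planning, the operator-counting LP relaxes an integer program. To find the corresponding problem for $h^{\text{roc}}$, we cannot require its variables to be integers, because they are expectations. It is the counts of each run that are integers.

**Definition 5** (Integer operator-counting heuristic). *For a set $K$ of count vectors, $h^K$ is the infimum of $\mathbb E[C(Y)]$ over counting policies with $Y\in K$ almost surely. We write $h^{\text{int}}(s)$ for $h^{\mathsf N^s}$.*

On a deterministic task, $h^K=\min_{Y\in K}C(Y)$ is the usual integer program. A set of operator-counting constraints is valid for $s$ if its set $K$ of integer solutions contains $\mathsf P^s$, and then $h^K\le V^*(s)$. Moreover,

$$h^{\text{roc}}(s)\le h^{\text{int}}(s)\le h^{\text{cov}}(s).$$

For the first inequality, take a counting policy of finite expected cost that ends in $\mathsf N^s$. Its mean count vector satisfies the net change constraints by convexity. It satisfies the regrouping constraints because each execution of $a$ yields $e$ with probability $\Pr_a(e)$. The second inequality follows from Lemma 2.

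Theorem 5 does not settle the status of $h^{\text{int}}$, because its proof relies on a projection that executes its own actions in order. A counting policy is under no such obligation.

**Theorem 6** (Integer operator counting is uncomputable). *From a two-counter machine $\mathcal M$ and an integer $M>12$, one can construct a solvable task in normal form with two variables and at most three effects per action such that, for every $K$ with $\mathsf P^{s_0}\subseteq K\subseteq\mathsf N^{s_0}$:*

1. *if $\mathcal M$ runs forever, then $h^K\le12$;*
2. *if $\mathcal M$ halts, then $h^K=M$.*

Thus adding landmarks or any other valid constraints to net change does not restore computability, even if they describe the count vectors of plans exactly. Unlike the tasks of Theorem 5, these tasks may have avoidable dead ends.

The proof is in the appendix. Its main difficulty is that the policy needs actions to empty the counters at the end of the simulation, and no precondition can stop it from using them to cheat earlier. We make these actions imprecise, so that using them at the wrong time may leave an error that can never be repaired.

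## Discussion

**Is normal form needed for exactness?** Yes. Consider a discounted task with variables $v,w\in\{0,1,2\}$, both initially 0. Actions $a_1$ and $a_2$ have no precondition on $v$ or $w$. The action $a_i$ sets both to $i$ with probability 1/2, and otherwise ends the run. Actions $b_{12}$ and $b_{21}$ end the run with certainty, and $b_{ij}$ requires $v=i,w=j$. With unit costs, $V^*(s_0)=2$.

The projections onto $v$ and $w$ can execute $a_1$ and $a_2$ in uniformly random order, followed by whichever $b_{ij}$ they find applicable, stopping at the first $\dagger$. The projection onto $z$ copies either. The counts have the same law, so $h^{\text{law}}(s_0)\le1+\frac12+\frac14<2$.

**Does Theorem 3 depend on exact agreement?** No. Suppose every first and second moment under $\pi_w$ is within $\delta$ of its value under $\pi_z$, for all $w$. The appendix proves $\mathbb E_{\pi_z}[Q_z]\ge V^*(s)$ and $\mathbb E_{\pi_w}[Q_w]\ge0$ for $w\ne z$. Hence $\mathbb E_{\pi_z}[C(Y)]\ge V^*(s)-\delta\Lambda$, where $\Lambda$ is the sum of the absolute values of the coefficients of these $Q_w$. By their definition, $\Lambda$ is at most $C_{\max}/\varepsilon^3$ times a polynomial in the size of the task.

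**How many ties cause uncomputability?** One quadratic equation is enough. The lower bound in Theorem 5 uses only the equality of $\mathbb E\big[\sum_df_{q=d}(f_{q=d}-1)\big]$ in the two projections, for a single variable $q$. Only deterministic actions change $q$. The theorem therefore also holds if we tie the second moments of action counts instead of outcome counts.

**Can the tasks of Theorem 5 be simpler?** With one variable, the projection is the task itself, so $h^{\text{cov}}=h^{\text{law}}=V^*$. With no probabilistic action, $h^{\text{law}}$ is the least cost of a count vector shared by plans of all projections. This is computable, since the letter counts of finite automata form effectively semilinear sets, which are effectively closed under intersection. Two variables are thus the minimum for both heuristics, and one coin is the minimum for $h^{\text{law}}$.

## Conclusion

The tractability of occupation measure heuristics depends on their use of means. For tasks in normal form, tying second moments recovers the whole planning problem under discounting, and gives an uncomputable heuristic in general. Likewise, the step from LP to integer operator counting, which leads to a problem in NP for deterministic tasks, leads to an undecidable problem for SSPs.

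These results do not exclude useful heuristics that relax the set of attainable second moments. Two questions remain open. The first is whether $h^{\text{cov}}$ is computable on deterministic tasks. The second is what happens if only the variances of individual counts are tied, since our proofs use covariances.

## Appendix

### Proof of Theorem 3

Let $k=\sum_aY_{a,\dagger}$ be the number of $\dagger$ effects in a run. Put $U=C_{\max}/\varepsilon$. From any state, a policy that chooses applicable actions reaches the goal at expected cost at most $U$. For $w\ne z$, define

$$g_w=\sum_{d\in\mathsf D_w}f_{w=d}(f_{w=d}-1)+\sum_{a:\,pre(a)[w]\ne\bot}Y_{a,\dagger}\big(1-f_{w=pre(a)[w]}\big),$$

$$Q_w=\frac U\varepsilon\left(\frac{k(k-1)}\varepsilon-g_w\right),\qquad Q_z=C(Y)-\sum_{w\ne z}Q_w .$$

These polynomials have degree at most two, and the $Q_v$ sum to $C(Y)$.

**For $w\ne z$, every $w$-policy has $\mathbb E[Q_w]\ge0$.** A $w$-policy ignores preconditions on $z$, so it may act after its first $\dagger$. Let $E$ be the event that it does. By (B), the first sum in $g_w$ vanishes and the second is at most $k$.

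Outside $E$, either $k=0$, or the only $\dagger$ is the effect of the last action $a$. In the latter case, any precondition of $a$ on $w$ still holds at the end. In both cases $g_w=0$. On $E$ we have $k\ge1$, and so $k\le1+k(k-1)/2$. Hence

$$g_w\le\mathbf 1_E+k(k-1)/2 .$$

The action following the first $\dagger$ yields another with probability at least $\varepsilon$. Therefore $\varepsilon\Pr(E)\le\Pr(k\ge2)\le\mathbb E[k(k-1)]/2$, and

$$\mathbb E[g_w]\le\Big(\frac1{2\varepsilon}+\frac12\Big)\mathbb E[k(k-1)]\le\frac{\mathbb E[k(k-1)]}\varepsilon .$$

**Every $z$-policy has $\mathbb E[Q_z]\ge V^*(s)$.** A $z$-policy stops exactly at its first $\dagger$. Thus $k=1$ and $Q_z=C(Y)+(U/\varepsilon)\sum_{w\ne z}g_w$.

Each $g_w$ is nonnegative. Indeed, its second sum has at most one nonzero term $1-f$. This combines with the matching term $f(f-1)$ of the first sum to give $(f-1)^2$. The remaining terms are nonnegative because balances are integers.

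Execute the policy in the actual task, and let $I$ be the event that it chooses an inapplicable action at some point. The first such action violates a precondition $w=d$ with $w\ne z$, and at that moment $f_{w=d}=0$ by (B). With conditional probability at least $\varepsilon$, the action has effect $\dagger$, and the run ends with $g_w\ge1$. Therefore

$$\mathbb E[Q_z]\ge\mathbb E[C(Y)]+U\Pr(I).$$

Now consider the policy that follows the given one until just before its first inapplicable action, and then chooses arbitrary applicable actions. It solves the task at expected cost at most $\mathbb E[C(Y)]+U\Pr(I)$. This quantity is thus at least $V^*(s)$.

**Conclusion.** The two bounds show that the sum of the infima is at least $V^*(s)$. Using an optimal policy of the task in every projection shows that it is at most $V^*(s)$. For a tied tuple, the common expected cost equals $\sum_v\mathbb E_{\pi_v}[Q_v]\ge V^*(s)$. Theorem 1 completes the proof. □

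### Proof of Theorem 5

**Valid vectors.** For $Z\in\mathbb N^T$, let

$$p(Z)=u_{\ell_0}+\sum_tZ_t\,(u_{target(t)}-u_{source(t)}).$$

Let $n_i(Z)$ be the number of $inc_i$ transitions in $Z$ minus the number of $dec_i$ transitions. Call $Z$ *valid* if $p(Z)=u_\ell$ for some location $\ell$, both $n_i(Z)\ge0$, and $n_i(Z)=0$ whenever $\ell$ is the target of a $zero_i$ transition. A valid $Z$ encodes the configuration $(\ell,n_1(Z),n_2(Z))$. The zero vector is valid and encodes the initial configuration. We need the following property.

> **(V)** If $Z$ is valid, then $Z+u_t$ is valid exactly when $t$ is enabled in the configuration that $Z$ encodes. In that case it encodes the successor configuration.

If $t$ is enabled, validity follows because the target of a zero test has no other incoming transition. Conversely, suppose $Z+u_t$ is valid. Since $t$ is not a self-loop, its source must be the current location, or $p(Z+u_t)$ would have a negative entry. The remaining conditions give $n_i(Z)>0$ if $t$ has type $dec_i$, and $n_i(Z)=0$ if it has type $zero_i$. This proves (V).

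By (F1), we can construct an automaton $\mathcal A$ over $T$, with initial node $x_0$, whose accepted words have exactly the valid vectors as letter counts.

**The task.** The variable $r$ ranges over the nodes of $\mathcal A$ and the values *init*, *idle*, *head*, *fin*, *done*. The variable $q$ ranges over $T\cup\{0,\kappa,\varphi\}$. Initially $r=init$ and $q=0$. The goal is $r=done$. In the table, $d\to d'$ denotes precondition $d$ and effect $d'$.

| Action | $r$ | $q$ | Cost |
|---|---|---|---|
| $begin$ | $init\to idle$ | $\kappa\to0$ | 1 |
| $flip$ | $idle\to head$ or $x_0$, each with probability 1/2 | | 1 |
| $write_t$, for $t\in T$ | $head\to idle$ | $0\to t$ | 1 |
| $read_{x,t,x'}$, for each edge $(x,t,x')$ of $\mathcal A$ | $x\to x'$ | $t\to0$ | 1 |
| $accept_x$, for each accepting node $x$ | $x\to fin$ | $0\to\varphi$ | 1 |
| $repay$ | $fin\to done$ | $0\to\kappa$ | 1 |
| $quit_d$, for $d\ne done$ | $d\to done$ | | $M$ |

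The task is in normal form. The *quit* actions ensure that there are no dead ends and that $V^*(s_0)\le M$. We call the effect $r=x_0$ of *flip* a tail.

**Suppose $\mathcal M$ runs forever.** For each $j$, the counts of its first $j$ transitions are valid by (V). Fix an accepting path $\rho_j$ of $\mathcal A$ with these letter counts.

The $r$-policy executes *begin* and flips until the first tail, writing the next transition of $\mathcal M$ after each head. If there were $j$ heads, it then reads along $\rho_j$, accepts, and executes *repay*.

The $q$-policy first flips until the first tail. If there were $j$ heads, it executes *repay* and then *begin*. For each edge $(x,t,x')$ along $\rho_j$, it executes $write_t$ followed by $read_{x,t,x'}$. It ends with the *accept* action for the last node of $\rho_j$.

Each policy respects the preconditions and the goal on its own variable. Their count vectors are the same function of $j$, which has the same geometric distribution under both, with mean 1. The pair is therefore tied in law, and its expected cost is $\mathbb E[3j+4]=7$.

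**Suppose $\mathcal M$ halts.** Take a tied pair. By Lemma 2, under $\pi_r$ all balances of $q$ almost surely lie in $\{0,1\}$.

Consider such a run that contains *begin*. Since $f_{q=\kappa}=N_{repay}-N_{begin}\ge0$, it contains *repay*. The preconditions on $r$ then force the run to have the form

$$begin,\ (flip,\ write)^*,\ flip,\ read^*,\ accept,\ repay .$$

Thus $f_{q=\varphi}=1$. As the balances of $q$ sum to 1, we get $f_{q=t}=0$ for all $t\in T$. The written letters therefore have the same counts as an accepted word, and so they form a valid vector.

Assume that $\pi_r$ executes *begin* with positive probability, and fix any $j$. After *begin*, the policy almost surely never quits. Hence some sequence $t_1,\dots,t_j$ of initial writes has positive probability. For each $i\le j$, the flip after the first $i$ of these writes gives a tail with probability 1/2, after which nothing more is written. So every prefix of the sequence has a valid count vector. By (V), $\mathcal M$ executes at least $j$ steps. Since $j$ is arbitrary, this contradicts halting.

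Thus $\pi_r$ almost surely executes $quit_{init}$, and its cost is $M$. Together with Theorem 1, this gives $h^{\text{cov}}(s_0)=h^{\text{law}}(s_0)=M$.

Finally, an algorithm approximating a heuristic between the two within a factor $\alpha$ would decide halting, by choosing $M>7\alpha^2$. □

### Proof of Theorem 6

We first simulate $\mathcal M$ by a controlled random walk in which all moves are always available. We then express this walk as a task.

**The walk.** A *mode* is a pair $\mu\in\{0,2,3\}^2$. A position is a triple $y=(p,b,c)$, where $p\in\mathbb Z^L$, $b$ is a nonnegative integer vector indexed by modes, and $c\in\mathbb Z^2$. The configuration $(\ell,n_1,n_2)$ is encoded as $(u_\ell,0,(6n_1,6n_2))$. The walk starts at $y_0=(u_{\ell_0},0,0)$.

For a transition $t$ from $\ell$ to $\ell'$, let $\Delta_t$ be $6u_i$ for type $inc_i$, $-6u_i$ for type $dec_i$, and 0 otherwise. For $m\in\{2,3\}$, let $\mu(t,m)$ be the mode $(m,m)$, with its $i$-th entry replaced by 0 if $t$ has type $zero_i$. Each move adds one of the following vectors, chosen uniformly:

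- $step_t$ adds $(u_{\ell'}-u_\ell,\,0,\,\Delta_t)$, or $(-u_\ell,\,u_{\mu(t,2)},\,\Delta_t)$, or $(-u_\ell,\,u_{\mu(t,3)},\,\Delta_t)$. We call the last two outcomes *audits*.
- $drain_{i,m}$, for $i\in\{1,2\}$ and $m\in\{2,3\}$, adds $(0,0,-mu_i)$ or $(0,0,-2mu_i)$.

The target is the finite set

$$F=\big\{(0,u_\mu,c):\ \mu\text{ a mode},\ c_i\in\{0,-\mu_i\}\text{ for }i=1,2\big\}.$$

**Lemma 7.** *If $\mathcal M$ runs forever, some strategy reaches $F$ from $y_0$ in at most 6 moves on average. If $\mathcal M$ halts, every strategy from $y_0$ that almost surely stops in $F\cup\{y_0\}$ almost surely makes no move.*

*Proof.* If $\mathcal M$ runs forever, follow its transitions until the first audit, and let $\mu$ be the resulting mode. This takes $J$ steps, with $\mathbb E[J]=3/2$. At that point $p=0$, both $c_i$ are nonnegative multiples of 6, and $c_1+c_2\le6J$.

If $\mu_i=0$, then $c_i=0$ already. Otherwise, repeat $drain_{i,\mu_i}$ while $c_i>0$. This ends with $c_i\in\{0,-\mu_i\}$ after at most $c_i/2$ moves. The total number of moves is at most $4J$, which proves the first claim.

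For the second claim, let $F'=F\cup\{y_0\}$. Let $W$ be the set of positions from which some strategy almost surely stops in $F'$. Call a move *safe* at $y$ if all its outcomes lead into $W$. A position with a safe move belongs to $W$, and a strategy that almost surely stops in $F'$ almost surely uses only safe moves. Hence:

> **(R)** From each position of $W$, some finite sequence of outcomes of safe moves leads to $F'$.

Call a position *open* if $b=0$, and *closed* if $b$ is a unit vector. No move decreases $b$, so every position in $W$ is open or closed. For the same reason, only drains can be safe at a closed position.

*(i) If $(p,u_\mu,c)\in W$, then $p=0$, and $c_i\ge-3$ and $c_i\in\mu_i\mathbb Z$ for both $i$.*

Drains preserve $p$ and never increase $c$, so the first two assertions follow from (R). Suppose the third fails for some $i$, and take a counterexample with $c_1+c_2$ minimal. It is not in $F'$, so some drain is safe there.

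If this drain acts on the other counter, or has $m=\mu_i$, then both outcomes keep $c_i\notin\mu_i\mathbb Z$. Otherwise, its two outcomes differ in $c_i$ by $m\notin\mu_i\mathbb Z$, so at least one keeps $c_i\notin\mu_i\mathbb Z$. In each case we obtain a smaller counterexample, a contradiction.

*(ii) If $step_t$ is safe at $(p,0,c)$, then $p=u_{source(t)}$ and both entries of $c+\Delta_t$ are nonnegative multiples of 6. If $t$ has type $zero_i$, then also $c_i=0$.*

Apply (i) to the two audits. Each entry of $c+\Delta_t$ is divisible by both 2 and 3 and is at least $-3$. For type $zero_i$, we have $\Delta_t=0$ and $c_i\in0\mathbb Z$.

*(iii) If $(p,0,c)\in W$, then both entries of $c$ are multiples of 6.*

By (R), drains alone lead from this position to $y_0$ or to an open position with a safe step. By (ii), it follows that $c_1,c_2\ge-6$. We can therefore take a counterexample with $c_1+c_2$ minimal. It is not in $F'$, and by (ii) it has no safe step, so it has a safe drain. The two outcomes of this drain differ by 2 or 3 in one counter and leave the other unchanged. At least one of them is thus a smaller counterexample, a contradiction.

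By (iii), no drain is safe at an open position, since its first outcome would break divisibility by 6. By (ii), the only move that can be safe at the encoding of a configuration is therefore $step_t$ for the enabled transition $t$.

Let $y_0,\dots,y_n$ encode the halting run of $\mathcal M$. These positions are distinct, because $\mathcal M$ is deterministic. No move is safe at $y_n$. If no move is safe at $y_{j+1}$, then $y_{j+1}\notin W$, since it is not in $F'$. It follows that no move is safe at $y_j$. By induction, no move is safe at $y_0$. □

**The task.** Let $O$ be the set of move-outcome pairs of the walk, and let $B$ have their vectors as columns. Apply (F2) with $R=F-y_0$ to obtain $\mathcal B$ and $\mathcal G$. We may assume $0\notin\mathcal G$, and $0\notin\mathcal B$ because $y_0\notin F$.

Build a directed graph with two nodes *start* and *hub*. For each vector in $\mathcal B$, add a path from *start* to *hub*. For each vector in $\mathcal G$, add a cycle through *hub*. All inner nodes are fresh. Label the edges with elements of $O$ so that the label counts of each path or cycle equal its vector.

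The variable $q$ ranges over the nodes of this graph, and $r$ ranges over $O\cup\{idle\}$. Initially $q=start$ and $r=idle$. The goal is $q=hub$ and $r=idle$. There are three kinds of action:

- For each move, an action of cost 1 requires $r=idle$ and sets $r$ to a uniformly chosen outcome of that move.
- For each edge from $x$ to $x'$ with label $o$, a deterministic action of cost 1 changes $q$ from $x$ to $x'$ and $r$ from $o$ to $idle$.
- The action *quit*, of cost $M$, changes $q$ from *start* to *hub*.

The task is in normal form, and $V^*(s_0)\le M$. For a count vector $Y$, let $Z\in\mathbb N^O$ be its restriction to the outcomes of moves.

**Suppose $\mathcal M$ runs forever.** Follow the strategy of Lemma 7, which ends with $y_0+BZ\in F$. By (F2), $Z$ is the label count of a walk in the graph that consists of one path followed by cycles. Execute the edge actions of this walk and stop. This doubles the number of actions, so the expected cost is at most 12.

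Placing each move outcome directly before an edge that it labels turns the run into a plan of the determinisation. Hence $Y\in\mathsf P^{s_0}\subseteq K$, and $h^K\le12$.

**Suppose $\mathcal M$ halts.** For any $Y\in\mathsf N^{s_0}$, the balances imply the following.

- The balance of $r=o$ makes $Z_o$ equal to the number of executed edges with label $o$.
- The balances of the inner nodes make all edges of one path or cycle occur equally often.
- The balance of $q=start$ makes the actions leaving *start* occur exactly once in total.

Thus either $y_0+BZ\in F$, or *quit* is executed and $BZ=0$.

Now take a counting policy that almost surely ends in $K\subseteq\mathsf N^{s_0}$. Ignoring its deterministic actions gives a strategy for the walk that almost surely stops in $F\cup\{y_0\}$. By Lemma 7, $Z=0$ almost surely. Since $y_0\notin F$, the policy almost surely executes *quit*. Therefore $M\le h^K\le V^*(s_0)\le M$. □
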